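# The Sharp Smoothness Threshold for Reachability to Imply Finite-Cost Maximum-Entropy Steering to Finite-Entropy Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Kashima showed that maximum-entropy (MaxEnt) distribution steering of a discrete-time nonlinear system realizes a Schrödinger bridge (SB) when its cost is finite. They secured finiteness through a uniform lower bound on the size of the set of regular steering inputs. We ask when plain reachability, by inputs from a compact subset of the interior of the input set, is enough. Consider $n\ge2$ states, $m$ inputs, a horizon $N$ with $mN\ge n$, continuous costs, and a compactly supported initial distribution. We prove that reachability is enough for all $C^r$ systems and all finite-entropy targets if and only if $r\ge (mN-n)/2+1$. This is about half the smoothness required by the Morse–Sard theorem. At and above the threshold, the optimal cost is at most an affine function of the target's entropy. Below it, the cost can be infinite even for additive dynamics. For $n\ge7$, the required smoothness grows linearly with the horizon even when the target is uniform on a cube.

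## I. Introduction

This paper concerns the existence of finite-cost Schrödinger bridges over deterministic discrete-time systems. An SB is the path measure with prescribed endpoint marginals that is closest to a reference in Kullback–Leibler (KL) divergence [2]. Ito and Kashima [1] proved that MaxEnt distribution steering produces such a bridge, and that a Markov policy realizes it, provided that some policy reaches the target at finite cost.

This proviso is hard to check. The sufficient condition in [1, Theorem 3] requires a bounded target density. It also requires a compact set $C$ of interior input sequences such that the regular inputs in $C$ steering $x$ to $y$ have $(mN-n)$-dimensional measure bounded below, uniformly in $x$ and $y$. An example [1, Remark 3] shows that reachability alone does not suffice. In that example, however, the inputs escape to infinity, and the unregularized cost is infinite as well.

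Suppose instead that the steering inputs stay in $C$. The unregularized cost is then bounded. *Can entropy regularization by itself make the cost infinite?* We show that the answer is decided by the smoothness of the dynamics relative to the horizon.

*Contributions:* Let $n\ge2$, $mN\ge n$, and $r_*=(mN-n)/2+1$. Costs are continuous, and the initial distribution has compact support.

1. For $C^{r_*}$ dynamics, reachability by inputs in $C$ gives finite cost for every finite-entropy target, with a bound affine in the entropy (Theorem 1 and Corollary 1). No rank or Hausdorff-measure condition is needed. For $n=1$, $C^1$ dynamics suffice.
2. For all such $n,m,N$ and every $1\le r<r_*$, this fails for a $C^r$ system $x_{k+1}=x_k+g_k(u_k)$, which is time-invariant when $n=2$ (Theorem 2).
3. For the uniform target on a cube, the threshold is still $r_*$ when $m(N-1)\le n$. For every horizon it is at least $(mN-n+5)/6$ when $n\ge7$ (Theorem 3). We do not determine the exact threshold for bounded densities over long horizons.

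*Related work:* Without regularization, reachability yields feasibility under compactness and continuity assumptions [3]. For sub-Riemannian diffusions, finite KL divergence is derived in [4] from a positive lower bound on the transition density. Such a bound can fail here, even for polynomial dynamics.

The Morse–Sard theorem [5] makes the critical values of the endpoint map negligible when $r\ge mN-n+1$, and its hypothesis cannot be lowered for general maps [5], [6]. Theorem 1 holds well below that range. Its proof uses Yomdin's estimates for near-critical values [7], [8], applied cube by cube as in [9], and a scale function of the kind introduced by Fefferman and Phong [10]. Recent integrability results for pushforward densities [11], [12] control where the density is large, whereas we must control where it is small.

The closest earlier counterexamples are the everywhere singular maps with images of positive measure due to Kaufman [13] and Bates [14]; see [15] for a continuous-time endpoint map without regular values. Bates found sharp Hölder bounds for such maps. There, as here, corank at least two is what matters. Theorem 3(a) adapts these constructions. They do not directly apply over long horizons, because a state of fixed dimension cannot store all the inputs. Theorems 2 and 3(b) overcome this restriction.

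*Organization:* Section II states the problem. Section III proves sufficiency, and Section IV gives the counterexamples. Section V lists open questions. The two longer proofs are in the appendices.

*Notations:* Lebesgue measure is written $|A|$. We set $\operatorname{Ent}(\mu)=\int\rho\log\rho$ if $\mu$ has a density $\rho$, and $\operatorname{Ent}(\mu)=\infty$ otherwise. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The concentric dilate of a cube $Q$ is $\lambda Q$, and $Q_0=[-1,1]^d$.

For noninteger $r$, a $C^r$ map has locally $(r-\lfloor r\rfloor)$-Hölder derivatives of order $\lfloor r\rfloor$. For $r=k+s\ge1$ with $k$ an integer and $s\in(0,1]$, and for $F$ defined on $3Q_0$, put
$$\|F\|_r=\sum_{i=1}^k\sup\|D^iF\|+[D^kF]_s,$$
where $[\cdot]_s$ is the Hölder seminorm. The constant $K$ may change from line to line.

## II. Problem formulation

### A. MaxEnt distribution steering

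Consider
$$x_{k+1}=f_k(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U\subseteq\mathbb R^m,\quad 0\le k<N,$$
where $\mathbb U$ and the $f_k$ are Borel. Let $\mathcal O=\operatorname{int}\mathbb U$ and $d=mN$. We assume $d\ge n$ and $r\ge1$ throughout.

**Assumption 1 (Costs).** *The functions $q_k:\mathbb R^n\to[0,\infty)$ and $\ell_k:\mathbb U\to\mathbb R$ are continuous, and $0<\int_{\mathbb U}e^{-\ell_k}<\infty$.*

**Assumption 2 (Smoothness and compactness).** *Each $f_k$ is $C^r$ on $\mathbb R^n\times\mathcal O$. The sets $X\subset\mathbb R^n$ and $C\subset\mathcal O^N$ are nonempty and compact, and the initial distribution satisfies $\mu_0(X)=1$.*

Let $R_k$ be the probability measure on $\mathbb U$ with density proportional to $e^{-\ell_k}$, and let $R=R_0\otimes\cdots\otimes R_{N-1}$. A causal policy $\pi$ draws $u_k$ from a kernel depending on the history $h_k$. Its cost is
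$$J(\pi)=\mathbb E^\pi\sum_{k=0}^{N-1}\Big(q_k(x_k)+D_{\rm KL}\big(\pi_k(\cdot\mid h_k)\,\|\,R_k\big)\Big).$$
Write $J^*$ for the infimum of $J$ subject to $x_0\sim\mu_0$ and $x_N\sim\mu_N$.

### B. The bridge and the reachability question

Let $\mathcal E_x(\mathbf u)$ be the terminal state and $q(x,\mathbf u)$ the accumulated state cost produced by the input sequence $\mathbf u$ from $x_0=x$. Define
$$\psi(x)=\int e^{-q(x,\cdot)}\,dR\in(0,1],\qquad \nu_x(A)=\frac1{\psi(x)}\int_{\mathcal E_x^{-1}(A)}e^{-q(x,\cdot)}\,dR.$$
The reference endpoint distribution of [1] is $\mu_0(dx)\nu_x(dy)$.

We use the following consequence of [1, Proposition 1, Lemma 1, and Theorem 1] and the KL chain rule. Suppose that both integrals in
$$J^*\le\int\log\frac1\psi\,d\mu_0+\int D_{\rm KL}(\gamma_x\|\nu_x)\,\mu_0(dx)\tag{1}$$
are finite for some coupling $\mu_0(dx)\gamma_x(dy)$ of $\mu_0$ and $\mu_N$. Then (1) holds, an optimal Markov policy exists, and its state-path measure is the unique SB for the reference of [1].

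**Problem 1 (Sufficiency of reachability).** *For which $r$ do Assumptions 1 and 2, together with*
$$\operatorname{Ent}(\mu_N)<\infty,\qquad \mu_N(\mathcal E_x(C))=1\quad\text{for $\mu_0$-a.e. }x,\tag{2}$$
*always imply $J^*<\infty$?*

Finite entropy is the natural condition on the target. It is necessary whenever the measures $\nu_x$ have uniformly bounded densities, as they do for reachable linear systems with Gaussian reference inputs and no state cost. The answer to Problem 1 involves
$$r_*=r_*(d,n)=\begin{cases}1,&n=1,\\ (d-n)/2+1,&n\ge2.\end{cases}$$

## III. Finite-cost steering from reachability

The main geometric fact is that a set of reachable states cannot have a very small preimage. Its proof occupies Appendix A.

**Proposition 1 (Preimage inequality).** *There are $\alpha\in(0,1)$ and $K<\infty$, depending only on $d$ and $n$, such that every $F\in C^{r_*}(3Q_0;\mathbb R^n)$ satisfies*
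$$|A|\le K\|F\|_{r_*}^n\,|F^{-1}(A)\cap3Q_0|^\alpha\qquad\text{for all Borel }A\subseteq F(Q_0).\tag{3}$$

We first convert (3) into a cost bound for any coupling that respects reachability.

**Theorem 1 (Entropy bound on the cost).** *Let Assumptions 1 and 2 hold with $r\ge r_*$. Suppose that a coupling $\mu_0(dx)\gamma_x(dy)$ of $\mu_0$ and $\mu_N$ satisfies $\gamma_x(\mathcal E_x(C))=1$ for $\mu_0$-a.e. $x$, and that $\int\operatorname{Ent}(\gamma_x)\,\mu_0(dx)<\infty$. Then*
$$J^*\le\kappa\int\operatorname{Ent}(\gamma_x)\,\mu_0(dx)+K.$$
*Here $\kappa$ depends only on $d$ and $n$, and $K$ depends only on the system, the costs, $X$, and $C$. In particular, the SB exists and is realized by an optimal Markov policy.*

*Proof.* Put $S_x=\mathcal E_x(C)$. Cover $C$ by finitely many cubes $Q$ with $3Q\subset\mathcal O^N$. The map $(x,\mathbf u)\mapsto\mathcal E_x(\mathbf u)$ is $C^r$. By compactness, on these triples the $C^{r_*}$ norms of $\mathcal E_x$ are bounded and the density of $e^{-q(x,\cdot)}R$ is bounded away from zero, uniformly in $x\in X$. In particular, $\inf_X\psi>0$ and $\sup_X|S_x|<\infty$.

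Apply (3) on each cube after rescaling, and sum. Since $\psi\le1$, this gives
$$|A|\le K\nu_x(A)^\alpha\qquad(x\in X,\ A\subseteq S_x\text{ Borel}).\tag{4}$$
Thus Lebesgue measure on $S_x$ has a density $h_x$ with respect to $\nu_x$. The set $A_\tau=\{y\in S_x:h_x(y)>\tau\}$ satisfies $\nu_x(A_\tau)\le|A_\tau|/\tau$, so (4) yields $|A_\tau|\le K\tau^{-\alpha/(1-\alpha)}$. Integrating in $\tau$,
$$\int_{S_x}h_x^\alpha\,dy\le K.$$

If $\gamma_x$ has finite entropy and density $\rho$, then Jensen's inequality gives
$$\begin{aligned}D_{\rm KL}(\gamma_x\|\nu_x)&=\int\rho\log(\rho h_x)\,dy\\&=\Big(1+\frac1\alpha\Big)\operatorname{Ent}(\gamma_x)+\frac1\alpha\int\rho\log\frac{h_x^\alpha}{\rho}\,dy\\&\le\Big(1+\frac1\alpha\Big)\operatorname{Ent}(\gamma_x)+K.\end{aligned}$$
Now apply (1) and take $\kappa=1+1/\alpha$. ∎

**Corollary 1 (Blockwise reachability).** *Let Assumptions 1 and 2 hold with $r\ge r_*$, and let $\operatorname{Ent}(\mu_N)<\infty$. Let $\{X_i\}_{i=1}^M$ be a Borel partition of $X$, and let $S_1,\dots,S_M$ be disjoint Borel sets with $\mu_N(S_i)=\mu_0(X_i)>0$. Suppose that $\mu_N(S_i\setminus\mathcal E_x(C))=0$ for each $i$ and $\mu_0$-a.e. $x\in X_i$. Then*
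$$J^*\le\kappa\big(\operatorname{Ent}(\mu_N)+\log M\big)+K.$$
*In particular, (2) implies $J^*<\infty$.*

*Proof.* For $x\in X_i$, take $\gamma_x=\mu_N(\cdot\mid S_i)$. The mean entropy is $\operatorname{Ent}(\mu_N)-\sum_i\mu_N(S_i)\log\mu_N(S_i)$, which is at most $\operatorname{Ent}(\mu_N)+\log M$. ∎

For $r\ge r_*$, and hence for smooth dynamics at every horizon, this removes the rank, Hausdorff-measure, and bounded-density hypotheses from [1, Theorem 3 and Corollary 2]. Those results remain applicable to merely $C^1$ dynamics.

*Example 1 (A fold).* Let $x_{k+1}=x_k+u_k^2$, $x_0=0$, $N\ge2$, $q_k=0$, and $\ell_k(u)=u^2/2$. The inputs reaching $y$ form a sphere of radius $\sqrt y$, so the condition of [1] fails for the uniform target on $[0,\varepsilon]$. Corollary 1 applies. The reference terminal density is comparable to $y^{N/2-1}$ near zero, so $J^*=\frac N2\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. Hence $\kappa$ must grow with the horizon. ◇

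## IV. Sharpness of the smoothness threshold

In the examples below, $\mathbb U=\mathbb R^m$, $C=[0,1]^d$, and the endpoint map is the same map $\mathcal E$ for all relevant initial states. Use $q_k\ge0$, the KL chain rule, and data processing on the event $\{x_N\in E\}$. Every feasible policy then satisfies
$$J(\pi)\ge\mu_N(E)\log\frac1{R(\mathcal E^{-1}(E))}-\log2\tag{5}$$
for all Borel $E$ with $\mu_N(E)>0$. Under Assumption 1, $R$ has a bounded density on $C$. It therefore suffices to find fairly large sets whose preimages are very small subsets of $C$.

### A. Cantor sets and digits

Fix positive integers $p,P,w$ with $r<p/(Pw)$. We will use $p$ scalar inputs to write the digits of $P$ blocks of $w$ coordinates each. Choose $\xi>w$ and $\Lambda>1$ with
$$r\xi\Lambda^P<p/P.$$
Next fix positive integers $H$ and $L$, which may depend on $\Lambda$, and finally a large $T$. For $j\ge0$, put $\tau_j=T(\Lambda^j-1)$ and $t_j=e^{-\xi\tau_j}$. For $j\ge1$, put
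$$M_j=\lceil e^{\tau_j-\tau_{j-1}}\rceil,\qquad b_j=LM_j^p,\qquad \delta_j=\delta_{j-P}/b_j,$$
with $\delta_j=1$ for $j\le0$. Taking $T$ large makes all the $M_j$ large.

Let $\mathcal I_0=\{[0,1]\}$. In each interval of $\mathcal I_{j-1}$, place $HM_j^w$ closed intervals of length $t_j$, called its children, whose doubles are disjoint and lie in its interior. This is possible because $t_{j-1}/t_j\ge(M_j/2)^\xi\ge3HM_j^w$. The children form $\mathcal I_j$. Let $Y_j$ be the union of $\mathcal I_j$, and let $Y_\infty=\bigcap_jY_j$. For some $c>0$,
$$|Y_j|\le(2^wH)^je^{-(\xi-w)\tau_j}\le Ke^{-c\Lambda^j}.\tag{6}$$

For $I\in\mathcal I_j$ with $j\ge1$, rescale a fixed smooth bump to obtain $0\le\chi_I\le1$, equal to one on $I$ and supported in $2I$. Given labels $a(I)$, set
$$\chi_j=\sum_{I\in\mathcal I_j}\chi_I,\qquad\varphi_j=\sum_{I\in\mathcal I_j}a(I)\chi_I.$$
Both functions vanish outside $Y_{j-1}$.

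The increments of $\tau_j$ increase, so $\log(1/\delta_j)\ge p\tau_j/P$. The choice of $\Lambda$ gives $\sum_j\delta_{j-P}t_j^{-r}<\infty$. By interpolation, a series $\sum_j\Phi_j$ therefore converges in $C^r$ whenever
$$\sup\|D^i\Phi_j\|\le K\delta_{j-P}t_j^{-i},\qquad0\le i\le\lceil r\rceil.\tag{7}$$

Split $y\in\mathbb R^{Pw}$ into $P$ blocks. Let $y^{[j]}$ be the block with index $j$ modulo $P$, and let $\iota_j:\mathbb R^w\to\mathbb R^{Pw}$ be the corresponding inclusion. Every $y\in[0,1]^{Pw}$ has an expansion
$$y=\sum_{j\ge1}\delta_j\iota_ja_j,\qquad a_j\in\{0,\dots,b_j-1\}^w.$$
Call $y$ *generic* if all its coordinates are irrational. Its digits $a_j$ are then unique, and
$$y^{[j]}/\delta_{j-P}\in\mathbb Z^w+(a_j+[0,1)^w)/b_j.$$
Under Lebesgue measure, the digits are independent and uniformly distributed.

### B. Additive systems

In an additive system, no input can react to the others. We arrange that a large digit can be written only if every input contributes to it.

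**Theorem 2 (Failure below the threshold).** *Let $n\ge2$ and $1\le r<r_*$. There are maps $g_k\in C^r(\mathbb R^m;\mathbb R^n)$ and a distribution $\mu_N$ on $[0,1]^n$, with density in $L^{1+\varepsilon}$ for some $\varepsilon>0$, such that the system*
$$x_{k+1}=x_k+g_k(u_k),\qquad x_0=0,$$
*satisfies $[0,1]^n\subseteq\mathcal E_0([0,1]^d)$, while $J^*=\infty$ for all costs obeying Assumption 1. If $n=2$, the $g_k$ can be taken independent of $k$.*

*Proof.* Take $p=d-n+2\ge3$, $P=2$, $w=1$, $H=p(p+1)$, and $L=p^2+1$. Label the children of each interval of $\mathcal I_{j-1}$ by the numbers
$$aM_j^{l-1}+eM_j^p,\qquad0\le a<M_j,\quad1\le l\le p,\quad0\le e\le p,$$
where $a,l,e$ are integers. Each label is less than $(p+1)M_j^p$. Expansion in base $M_j$ shows that every integer in $[0,b_j)$ is a sum of $p$ labels. Define
$$g=\sum_j\delta_j\iota_j\varphi_j:\mathbb R\to\mathbb R^2,\qquad F(z)=\sum_{l=1}^pg(z_l).$$
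By (7), $g$ is $C^r$. Choosing nested intervals digit by digit shows that $[0,1]^2\subseteq F(Y_\infty^p)$.

Let $p$ of the $d$ scalar inputs act through $g$ on the first two state coordinates. Let each of the other $n-2$ inputs be added to one of the remaining coordinates. This defines the $g_k$, and the endpoint map is $F\times\mathrm{id}$. When $n=2$, all scalar inputs act in the same way, so the system is time-invariant.

Let $E_j$ consist of the generic $y\in[0,1]^2$ whose digits satisfy $a_i\ge p^2M_i^p$ for $1\le i\le j$. Then $|E_j|=L^{-j}$. We claim that
$$F^{-1}(E_j)\subseteq Y_{j-1}^p.\tag{8}$$

Suppose that $z\notin Y_{j-1}^p$, and let $i\le j-1$ be the first index with $z\notin Y_i^p$. The coordinate $F(z)^{[i+1]}$ is the sum of the nonnegative terms $\Phi_k=\delta_k\sum_l\varphi_k(z_l)$ over $k\equiv i+1\pmod2$.

- The terms with $k\le i-1$ are integer multiples of $\delta_{i-1}$.
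- Some $z_l$ lies outside $Y_i$ and has $\varphi_{i+1}(z_l)=0$. Hence $\Phi_{i+1}\le(p^2-1)M_{i+1}^p\delta_{i+1}$.
- Since $\Phi_k\le2\delta_{k-2}$, the later terms sum to at most $4\delta_{i+1}<M_{i+1}^p\delta_{i+1}$.

Thus, if $F(z)$ is a generic point of the square, its digit $a_{i+1}$ is less than $p^2M_{i+1}^p$. This proves (8).

Let $\mu_N$ be the mixture of the uniform distributions on $E_j\times[0,1]^{n-2}$, $j\ge1$, with weights $\lambda_j=(\Lambda^{1/2}-1)\Lambda^{-j/2}$. Its density has $L^{1+\varepsilon}$ norm at most $\sum_j\lambda_jL^{j\varepsilon/(1+\varepsilon)}$, which is finite for small $\varepsilon$. By (5), (6), and (8), every feasible policy satisfies
$$J(\pi)\ge\lambda_j(c\Lambda^{j-1}-K)-\log2$$
for all large $j$. The right-hand side tends to infinity. ∎

A density in $L^{1+\varepsilon}$ on a cube has finite entropy. Combining Theorem 2 with Corollary 1 solves Problem 1.

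**Corollary 2 (Exact threshold).** *For $mN\ge n$ and $r\ge1$, the implication in Problem 1 holds if and only if $r\ge r_*$. For $n\ge2$, this condition reads $N\le(2r+n-2)/m$.*

For instance, consider planar single-input systems of class $C^{10}$. The Morse–Sard theorem applies up to $N=11$. Reachability suffices up to $N=20$, and it can fail to suffice at $N=21$.

*Remark 1 (The obstruction is entropic).* In Theorem 2, a Borel right inverse of the endpoint map steers the state exactly to $\mu_N$ with inputs in $[0,1]^d$. Its state and input costs are bounded. Only the entropy term makes the objective infinite. ◇

### C. Uniform targets

The target in Theorem 2 has an unbounded density. Restricting to bounded densities, as in [1], does not eliminate the need for smoothness. The next result is proved in Appendix B.

**Theorem 3 (Failure for the uniform distribution).** *Let $r\ge1$, and suppose that either*

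(a) *$n\ge2$, $m(N-1)\le n$, and $r<r_*$; or*

(b) *$n\ge7$ and $r<(mN-n+5)/6$.*

*Then there is a $C^r$ system with $\mathbb U=\mathbb R^m$ such that $[0,1]^n\subseteq\mathcal E_x([0,1]^d)$ for every $x$, while the uniform target on $[0,1]^n$ has $J^*=\infty$ for every $\mu_0$ and all costs obeying Assumption 1.*

In particular, for seven states and one input, no finite order of smoothness allows the condition of [1, Theorem 3] to be replaced by reachability at all horizons.

## V. Conclusion

For $n\ge2$ and finite-entropy targets, reachability by a compact set of interior inputs guarantees a finite-cost SB exactly from the smoothness $(mN-n)/2+1$ onward. For smooth dynamics, it can replace the regularity and Hausdorff-measure conditions of [1] at every horizon.

Two questions remain. For bounded densities and $n\ge7$, the threshold is asymptotically between $mN/6$ and $mN/2$ as $N\to\infty$. We have not found its exact value, nor its growth for $2\le n\le6$. We have also not determined the best coefficient $\kappa$ in Theorem 1.

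## Appendix A. Proof of Proposition 1

Write $r=r_*=k+s$ as in the Notations. All constants here depend only on $d$ and $n$. By scaling and inner regularity, assume that $\|F\|_r\le1$ and that $A$ is compact. Put $B=F^{-1}(A)\cap3Q_0$. Since $|B|\le6^d$, the exponent in (3) can always be decreased.

If $d=n$, the Lipschitz bound gives $|A|\le K|B|$. We may therefore assume $d>n$.

### 1) Scalar maps

Let $n=1$. A $C^1$ function $G$ on $Q_0$ with mean $\bar G$ satisfies [16, Lemma 7.16]
$$|G(u)-\bar G|\le K\int_{Q_0}\|u-v\|^{1-d}\|DG(v)\|\,dv.$$
Apply this to $G(u)=\int_0^{F(u)}\zeta$, where $\zeta$ is continuous and $\mathbf 1_A\le\zeta\le1$. Between a minimum point and a maximum point of $F$, the function $G$ increases by at least $|A|$. Letting $\zeta\downarrow\mathbf 1_A$ gives
$$|A|\le K\sup_u\int_B\|u-v\|^{1-d}\,dv\le K|B|^{1/d}.$$
The last step compares $B$ with a ball of the same volume centered at $u$. This proves (3) for $n=1$.

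From now on $d>n\ge2$, so $r>1$.

### 2) Two lemmas

**Lemma 1 (Slicing).** *Let $1\le j<n$, and suppose that Proposition 1 holds in dimensions $(d-j,n-j)$ with exponent $\alpha$. There is $\omega>0$ such that, for $0<\varepsilon\le1$,*
$$\big|A\cap F(\{u\in Q_0:\sigma_j(DF(u))\ge\varepsilon\})\big|\le K\varepsilon^{-\omega}|B|^\alpha.$$

*Proof.* We allow $\omega$ to increase from line to line. Fix $u\in Q_0$ with $\sigma_j(DF(u))\ge\varepsilon$. After rigid motions, $u=0$, $F(0)=0$, and $DF(0)$ is in singular-value form. Let $F'$ consist of the first $j$ components of $F$, and set $\Psi(a,z)=(F'(a,z),z)$ for $(a,z)\in\mathbb R^j\times\mathbb R^{d-j}$.

We have $\|D\Psi(0)^{-1}\|\le1/\varepsilon$. Also $\|D\Psi-D\Psi(0)\|\le\varepsilon/2$ on the ball of radius $\delta=(\varepsilon/2)^{1/\min(r-1,1)}$. On this ball, $\Psi$ is injective and $2$-Lipschitz, and its image contains the open ball of radius $\varepsilon\delta/2$. Differentiating $D\Psi^{-1}=(D\Psi)^{-1}\circ\Psi^{-1}$ bounds the $C^r$ norm of $\Psi^{-1}$ on the latter ball by $K\varepsilon^{-\omega}$.

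Put $\rho=\varepsilon\delta/(8\sqrt d)$. On $[-3\rho,3\rho]^d$ we have
$$F\circ\Psi^{-1}(v,z)=(v,G_v(z)),$$
where $G_v$ has $C^r$ norm at most $K\varepsilon^{-\omega}$. Let $U$ be the closed ball of radius $\rho/2$ about $0$, and let $A'=A\cap F(U)$. Since $\Psi(U)\subseteq[-\rho,\rho]^d$, each nonempty slice $A'_v$ has $v\in[-\rho,\rho]^j$ and lies in $G_v([-\rho,\rho]^{d-j})$. The hypothesis applies to $G_v(\rho\,\cdot)$ because $r_*(d-j,n-j)\le r$. It gives
$$|A'_v|\le K\varepsilon^{-\omega}\big|\{z\in[-3\rho,3\rho]^{d-j}:\Psi^{-1}(v,z)\in B\}\big|^\alpha.$$

Integrate in $v$, using Jensen's inequality and the Lipschitz bound on $\Psi$. We obtain $|A'|\le K\varepsilon^{-\omega}|B|^\alpha$. At most $K\rho^{-d}$ such balls $U$ are needed to cover $Q_0\cap\{\sigma_j(DF)\ge\varepsilon\}$. ∎

**Lemma 2 (Yomdin's estimate on a cube).** *If $Q\subseteq Q_0$ is a cube of side $h\le1$ and $1\le j\le n$, then*
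$$\big|F(\{u\in Q:\sigma_j(DF(u))\le h^{r-1}\})\big|\le Kh^{j-1+r(n-j+1)}.$$

*Proof.* We use the polynomial case of [8, Theorem 9.2]. Let $\Pi$ be a polynomial map of degree at most $k$, and let $\lambda_1\ge\cdots\ge\lambda_n>0$ and $\eta>0$. Then the image under $\Pi$ of $\{u\in Q:\sigma_i(D\Pi(u))\le\lambda_i\text{ for all }i\}$ is covered by at most
$$K\sum_{i=0}^n\lambda_1\cdots\lambda_i(h/\eta)^i$$
balls of radius $\eta$. The empty product is one.

Take $\Pi$ to be the Taylor polynomial of $F$ at the center of $Q$. On $Q$, $\|F-\Pi\|\le Kh^r$ and $\|DF-D\Pi\|\le Kh^{r-1}$. Choose $\eta=h^r$, $\lambda_i=K$ for $i<j$, and $\lambda_i=Kh^{r-1}$ for $i\ge j$. The set in the lemma is then covered by $Kh^{(1-r)(j-1)}$ balls of radius $Kh^r$. ∎

We combine these lemmas through the following observation. Suppose that, for some $\beta,\omega,\alpha>0$,
$$|A|\le K\big(h^\beta+h^{-\omega}|B|^\alpha\big)\qquad\text{for }h=1,\tfrac12,\tfrac13,\dots\tag{9}$$
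Optimizing in $h$ then gives $|A|\le K|B|^{\alpha\beta/(\beta+\omega)}$.

### 3) Planar maps with a nonvanishing derivative

Let $n=2$, so that $2r=d$. Suppose first that there are unit vectors $e,\lambda$ and an index $1\le i\le k$ with
$$|\partial_e^i\langle\lambda,F\rangle|\ge c_0\quad\text{on }3Q_0,\tag{10}$$
where $c_0>0$ depends only on $d$. Put $Z_h=\{u\in Q_0:\|DF(u)\|\le h^{r-1}\}$. We claim that $|F(Z_h)|\le Kh^{1/k}$.

If $i=1$, then $Z_h$ is empty for small $h$, and the claim follows. If $i\ge2$, then $r>2$ and $DF$ is $1$-Lipschitz. Partition $Q_0$ into cubes of side $h$. Those meeting $Z_h$ lie in the set where $|\partial_e\langle\lambda,F\rangle|\le Kh$.

If $|\phi^{(l)}|\ge c_0$ on an interval and $l\ge1$, then $|\{|\phi|\le\tau\}|\le K(\tau/c_0)^{1/l}$ there [17]. Apply this on lines parallel to $e$, with $l=i-1$. The cubes meeting $Z_h$ thus have total volume at most $Kh^{1/k}$. By Lemma 2 with $j=1$, each contributes at most $Kh^{2r}=Kh^d$ to $|F(Z_h)|$. This proves the claim.

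Lemma 1 with $j=1$ and $\varepsilon=h^{r-1}$, together with the scalar case, now gives (9). Hence (3) holds under (10), with some exponent $\alpha\in(0,1)$.

### 4) General planar maps

We reduce to (10) by localization. The identity $2r=d$ makes the local estimates summable at the endpoint. Define
$$t(u)=\max_{1\le i\le k}\|D^iF(u)\|^{1/(r-i)}\le1.$$
For $u\in Q_0$ with $t=t(u)>0$, let $Q_u=u+ctQ_0$, where $c>0$ is small. Taylor's formula gives
$$\|D^iF(v)-D^iF(u)\|\le Kc^st^{r-i}\qquad(v\in3Q_u,\ 1\le i\le k),\tag{11}$$
with $K$ independent of $c$. Fix $c$ so small that the following statements hold.

- We have $3Q_u\subseteq3Q_0$ and $t/2\le t(v)\le2t$ on $3Q_u$.
- The map $G(z)=t^{-r}\big(F(u+ctz)-F(u)\big)$ satisfies $\|G\|_r\le1$.
- The map $G$ satisfies (10), with $c_0$ depending only on $d$.

For the last statement, take an index $i$ attaining the maximum that defines $t(u)$. Polarization provides $e,\lambda$ with $|\partial_e^i\langle\lambda,F\rangle(u)|\ge t^{r-i}/K$. By (11), half of this bound persists on $3Q_u$.

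Apply the preceding case to $G$ and scale back. Since $t^{2r}=t^d$ is a fixed multiple of $|Q_u|$,
$$|A\cap F(Q_u)|\le K|Q_u|^{1-\alpha}|B\cap3Q_u|^\alpha.\tag{12}$$

Vitali's covering lemma provides countably many of these cubes, say $Q_l$, that cover $Q_0\cap\{t>0\}$ and for which the $\frac15Q_l$ are disjoint. All cubes $3Q_l$ containing a given point $v$ have side comparable to $t(v)$. A volume comparison shows that they have bounded overlap. By (12) and Hölder's inequality,
$$\sum_l|A\cap F(Q_l)|\le K\Big(\sum_l|Q_l|\Big)^{1-\alpha}\Big(\sum_l|B\cap3Q_l|\Big)^\alpha\le K|B|^\alpha.$$

It remains to treat the compact set $Z=Q_0\cap\{t=0\}$. For $u\in Z$, Taylor's formula gives $\|F(v)-F(u)\|\le\|v-u\|^r$. Thus each grid cube of side $h$ meeting $B\cap Z$ has an image of area at most $Kh^{2r}=Kh^d$. Letting $h\to0$ yields
$$|A\cap F(Z)|=|F(B\cap Z)|\le K|B|.$$
This proves (3) for $n=2$.

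### 5) Higher dimensions

Let $n\ge3$. Apply Lemma 2 with $j=n-2$ to each of the $(2/h)^d$ grid cubes of $Q_0$. Since $2r=d-n+2$,
$$\big|F(\{u\in Q_0:\sigma_{n-2}(DF(u))\le h^{r-1}\})\big|\le Kh^{n-3+3r-d}=Kh^{r-1}.$$
For the remaining points, apply Lemma 1 with $j=n-2$, using the planar case in dimensions $(d-n+2,2)$. This gives (9) and proves Proposition 1. ∎

## Appendix B. Proof of Theorem 3

### 1) Short horizons

Use Section IV-A with $p=d-n+2$, $P=2$, and $w=H=L=1$. Label each family of children in $\mathcal I_j$ by $0,\dots,M_j-1$. Define
$$F=\sum_j\iota_j\Phi_j,\qquad\Phi_j(z)=\delta_j\Big(\prod_{l=1}^p\chi_j(z_l)\Big)\sum_{l=1}^pM_j^{l-1}\varphi_j(z_l).$$
By (7), $F$ is $C^r$, and $F(Y_\infty^p)=[0,1]^2$.

If $i$ is the first index with $z\notin Y_i^p$, then $\Phi_j(z)=0$ for $j>i$. The coordinate $F(z)^{[i+1]}$ is therefore rational. Hence the generic points of the square have their preimage in the null set $Y_\infty^p$.

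Since $m(N-1)\le n$, the first $N-1$ steps can overwrite the state with the inputs. The last step applies $F\times\mathrm{id}$ to all $d$ inputs. Inequality (5) gives $J^*=\infty$, proving (a).

### 2) Arbitrary horizons

The product of cutoffs above couples all the inputs. We replace it by a sum, which moves the state an uncontrolled distance along a prescribed line. A Nikodym set lets us choose the lines so that all these displacements land in a small set.

Take $p=d-n+5$, $P=3$, $w=2$, and $H=1$. Fix $\xi$ and $\Lambda$ as in Section IV-A, and choose $\varepsilon>0$ with $(1-\varepsilon)\Lambda>1$.

*A small set containing many segments.* By Falconer's form of Nikodym's theorem [18], there is a null set $W_0\subset\mathbb R^2$ such that every $y\in\mathbb R^2$ lies on a line contained in $W_0\cup\{y\}$. Choose an open $\mathbb Z^2$-periodic set $W\supseteq W_0$ with $|W\cap[0,1]^2|\le\varepsilon$.

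For each $y$ there is a unit vector $v$ with $y+[1,p]v\subset W$, and the same $v$ works near $y$. Compactness of $[0,1]^2$ gives an integer $L$ and unit vectors $v_a$, $a\in\{0,\dots,L-1\}^2$, such that
$$W'=\mathbb Z^2+\bigcup_a\Big(\frac{a+[-1,2]^2}{L}+[1,p]v_a\Big)\subset W.$$
The closed periodic set $W'$ has positive distance from the complement of $W$. Take $T$ so large that, for all $j$, we have $M_j\ge L$ and $M_j^p\ge2(p+1)$, and every square of side $1/b_j$ meeting $W'$ lies in $W$.

Call a digit $a_j$ *forbidden* if $(a_j+[0,1]^2)/b_j$ meets $W'$. At each level, the proportion of forbidden digits is at most $\varepsilon$. Let $E_j$ be the set of generic points of $[0,1]^6$ whose first $j$ digits are not forbidden. Then
$$|E_j|\ge(1-\varepsilon)^j.\tag{13}$$

*The system.* Give each family of children in $\mathcal I_j$ two labelings: a bijection $a$ onto $\{0,\dots,M_j-1\}^2$, which defines $\varphi_j$, and a surjection $a'$ onto $\{0,\dots,L-1\}^2$. For $(\theta,z)\in\mathbb R\times\mathbb R^p$, let $F=\sum_j\iota_j\Phi_j$, where
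$$\Phi_j=\delta_{j-3}\sum_{I\in\mathcal I_j}\chi_I(\theta)\sum_{l=1}^p\left[\frac{a'(I)}{pL}+\frac{M_j^{l-1}}{b_j}\varphi_j(z_l)+\big(1-\chi_j(z_l)\big)v_{a'(I)}\right].$$
By (7), $F(\theta,z)=\sum_lF_l(\theta,z_l)$ with each $F_l$ of class $C^r$. If $\theta\in I\in\mathcal I_j$ and $z\in Y_j^p$, then
$$\Phi_j/\delta_j=M_j^pa'(I)+\sum_lM_j^{l-1}\varphi_j(z_l).\tag{14}$$
Every digit arises in this way from a choice of children. Hence $F(Y_\infty^{p+1})=[0,1]^6$.

Order the $d=1+p+(n-6)$ scalar inputs chronologically, and let them act as follows.

1. The first resets the state to zero and stores $\theta$ in coordinate seven.
2. The next $p$ add $F_l(\theta,z_l)$ to the first six coordinates.
3. The last $n-6$ overwrite coordinates $7,\dots,n$.

Composing these updates in groups of $m$ gives $C^r$ maps $f_k$ with endpoint map $F\times\mathrm{id}$.

*The preimage of $E_j$.* We claim that
$$F^{-1}(E_j)\subseteq Y_{j-1}^{p+1}.\tag{15}$$
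Suppose that $(\theta,z)\notin Y_{j-1}^{p+1}$, and let $i\le j-1$ be the first index with $(\theta,z)\notin Y_i^{p+1}$. By (14), $\Phi_k\in\delta_k\mathbb Z^2$ for $k<i$.

If $\theta\notin Y_{i+1}$, then $\Phi_k=0$ for $k\ge i+2$. The block $F^{[i+2]}$ is then rational, so $F(\theta,z)$ is not generic.

If $\theta\in I\in\mathcal I_{i+1}$, then some $z_l$ lies outside $Y_i$. Therefore
$$\sum_l\big(1-\chi_{i+1}(z_l)\big)\in[1,p].$$
Consider $F^{[i+1]}/\delta_{i-2}$. The earlier levels contribute an element of $\mathbb Z^2$. Level $i+1$ contributes a point of
$$\big(a'(I)+[0,1]^2\big)/L+[1,p]v_{a'(I)}.$$
Since $\|\Phi_k\|_\infty\le(p+1)\delta_{k-3}$, the later levels contribute at most $2(p+1)/b_{i+1}\le1/L$ in absolute value to each coordinate. The sum lies in $W'$. Thus, if $F(\theta,z)$ is a generic point of the cube, its digit $a_{i+1}$ is forbidden. This proves (15).

Finally, apply (5) to $E_j\times[0,1]^{n-6}$. By (6), (13), and (15), every policy attaining the uniform target satisfies
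$$J(\pi)\ge(1-\varepsilon)^j(c\Lambda^{j-1}-K)-\log2$$
for all large $j$. Since $(1-\varepsilon)\Lambda>1$, the right-hand side tends to infinity. This proves (b). ∎
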